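\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Sing}{\operatorname{Sing}}

\title{\textbf{Length Minimizers in Carnot Groups\\ with Singular Sets of Positive Measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

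\begin{abstract}
By a theorem of Sussmann, a length minimizer of a real-analytic sub-Riemannian structure, parametrized by arc length, is analytic on an open dense set of times. We show that this set can have arbitrarily small relative measure. Let $\beta\in(0,1]$ and $\varepsilon>0$. Every free Carnot group of rank at least seven and step at least $C_0/\beta$, where $C_0$ is an absolute constant, contains two points with the following property: every minimizer joining them fails to be locally $C^{1,\beta}$ at each time of a Cantor set of relative measure at least $1-\varepsilon$. For the proof we build a polynomial system whose abnormal arcs are concatenations of bumps located near the rational numbers. Minimizing a cost among these arcs selects a dense family of bumps of small total length. A stability estimate then shows that the selected arcs also minimize among horizontal curves.

\medskip
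\noindent\textbf{Keywords.} Sub-Riemannian geometry; abnormal extremals; regularity of minimizers; Carnot groups; singular trajectories; exact penalization.

\smallskip
\noindent\textbf{MSC 2020.} 53C17, 49N60, 49J15, 22E25.
\end{abstract}

\section{Introduction}

Let $X_0,\dots,X_{\mathsf r-1}$ be an orthonormal frame of a real-analytic sub-Riemannian structure. Length minimizers parametrized by arc length are the time-minimal trajectories of
\begin{equation}\label{eq:general}
\dot q=\sum_i u_iX_i(q),\qquad \sum_i u_i^2\le1 .
\end{equation}
Normal extremals are analytic. Abnormal extremals can also be minimizing \cite{Mon94,LS95,AS96}, and the maximum principle gives no regularity for them. Their regularity is one of the basic problems of the subject \cite{Agr14,ABB20}.

Sussmann \cite{Sus14} proved that every minimizer of \eqref{eq:general} is analytic on an open dense set of times. Minimizers have no corners \cite{HL16}, and in dimension three they are $C^1$ and analytic off a finite set \cite{BFPR22}. The first non-smooth minimizer, of class $C^2$ but not $C^3$, was found in \cite{CJMRSSS}. Interior singular points and analytic branching were obtained in \cite{RSS26}; see also the minimality criteria of \cite{NS27}. In all these examples the singular set is finite. The recent counterexamples to the Sard conjecture \cite{LRT26,WZ26} exhibit very large families of abnormal curves, but they concern the endpoint map and not minimality.

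To our knowledge it was not known whether the exceptional set in Sussmann's theorem is always negligible, or even countable. One could also hope for less: that two given points are always joined by \emph{some} minimizer with a small singular set. For analytic single-input systems, Agrachev asks in this form whether Cantor sets of switching times can be avoided \cite[Problem I]{Agr14}.

The aim of this paper is to show that, for sub-Riemannian minimizers, singular sets of almost full measure occur and cannot be avoided. The starting point is an idea of Bonnard and Mendico \cite{BM26}. They minimize a cost among abnormal trajectories only, observe that this selects particular abnormal objects, and ask how such a singular problem compares with the full control problem. We carry out this comparison, over a finite horizon, for a system whose singular problem is a packing problem for intervals. The packing problem is easy to analyse, and we prove that its solutions are exactly those of the full problem.

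\subsection*{Main results}

For a curve $\gamma$ on $[0,L]$ and $\beta\in(0,1]$, let $\Sing_\beta(\gamma)$ be the closed set of times having no neighbourhood in $[0,L]$ on which $\gamma$ is $C^{1,\beta}$. Free Carnot groups carry the left-invariant metric for which the generators are orthonormal.

\begin{theoremA}[Singular sets of positive measure, Section~\ref{sec:carnot}]
There is an absolute constant $C_0$ with the following property. Let $\beta\in(0,1]$ and let $\mathbb G$ be a free Carnot group of rank at least $7$ and step at least $C_0/\beta$. For every $\varepsilon>0$ there is a point $g\in\mathbb G$, different from the identity, such that for \emph{every} arc-length parametrized minimizer $\gamma:[0,L]\to\mathbb G$ from the identity to $g$, the set $\Sing_\beta(\gamma)$ contains a Cantor set of measure at least $(1-\varepsilon)L$.
\end{theoremA}

Thus the open dense set of Sussmann's theorem need not have full measure, even if analyticity is weakened to $C^2$ regularity.

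The proof uses the polynomial system \eqref{eq:system}. It consists of a clock $x$, the $n$-jet of a signal $\xi(x)\in\R^6$, a coordinate $z=\int|P(x,\xi,\xi')|^2\dd x$ and a coordinate $w=\int\xi_1\dd x$. Solutions of $P=0$ give abnormal arcs, and the cost is $J=\text{length}-w$. In the next two statements $n$ is large, the horizon is $T=1/N$ with $N$ a large integer, and the jets vanish at both ends.

\begin{theoremB}[Selection among abnormal arcs, Proposition~\ref{prop:classification} and Theorem~\ref{thm:selection}]
If $P(x,\xi,\xi')=0$ on $[0,T]$, every component of $\{\xi_1\ne0\}$ is an interval of centre $j/k$ and radius $|k|^{-3}$ with $j,k\in\Z$. On it $\xi$ is a multiple of an explicit bump. Among sums of bumps with disjoint intervals, $J$ has a minimum $T+c_T<T$. For every minimizing sum, the complement of its intervals in $[0,T]$ is a Cantor set of measure at least $T-2T^2$.
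\end{theoremB}

\begin{theoremC}[Exactness of the singular problem, Theorem~\ref{thm:exact}]
Among all horizontal curves of length at most $2T$ which go from $x=0$ to $x=T$ and bring $z$ back to zero, the minimum of $J$ is still $T+c_T$. It is attained only by the minimizing sums of Theorem~B.
\end{theoremC}

Two ingredients of the model come from earlier work. A coordinate which integrates a square, and so can decrease only when the clock runs backwards, is the mechanism of \cite{Mon94,LS95}. It is applied to the square of a polynomial in \cite{CJMRSSS}. Algebraic differential equations solved by concatenations of bumps go back to Rubel \cite{Rub81} and Duffin \cite{Duf81}. In Duffin's equations, as in ours, the order of vanishing of the bumps enters as a coefficient and not as a degree. We add an arithmetic constraint on the position of the bumps, and we use a long chain of integrators to make violations of $P=0$ expensive.

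\subsection*{Organization}

Section~\ref{sec:model} introduces the model and its abnormal arcs. Section~\ref{sec:singular} solves the singular problem. Section~\ref{sec:full} compares it with the full problem. Theorem~A is proved in Section~\ref{sec:carnot}, and Section~\ref{sec:perspectives} lists some remaining questions.

\section{The singular reduction of a polynomial model}\label{sec:model}

Fix $\alpha\in(0,1/2]$ and an integer $n\ge3$, and put
\[
M:=3n,\qquad p:=n+1+\alpha .
\]
The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $n$ and $\alpha$. A constant is \emph{absolute} if it depends on none of the parameters. Throughout, $T=1/N$, where the integer $N$ is large enough in terms of $n$ and $\alpha$.

\subsection{The model and its abnormal locus}

Let $\xi$ be a $C^1$ function of $x\in\R$ with values in $\R^6$. Where $a:=\xi_1$ does not vanish, define five real functions by
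\[
\xi=a\,(1,k,j,\chi,\sigma,\tau),
\]
and set
\begin{equation}\label{eq:aux}
\begin{aligned}
s&:=k^3x-k^2j, & \Pi&:=s(4s^2-1),\\
\phi&:=\pi s\bigl(k(2s-1)+j(2s+1)\bigr), & \omega&:=\pi k^3\bigl(k(4s-1)+j(4s+1)\bigr),\\
\zeta&:=\chi+\mathrm i\,k\,\Pi\,\sigma, & \rho&:=1+(4s^2-1)\tau .
\end{aligned}
\end{equation}
If $k$ and $j$ are constant, then $\phi'=\omega$. At the zeros $s=0,\ \frac12,\ -\frac12$ of $\Pi$, the phase $\phi$ equals $0,\ \pi j,\ \pi k$ respectively. Consider the equations
\begin{subequations}\label{eq:E}
\begin{gather}
k'=0,\qquad j'=0,\label{eq:E1}\\
(1-s^2)\,a'+2Mk^3s\,a=0,\label{eq:E2}\\
\zeta'-\mathrm i\,\omega\zeta=0,\qquad |\zeta|^2-1=0,\label{eq:E3}\\
s\rho'-pk^3\rho=0.\label{eq:E4}
\end{gather}
\end{subequations}
Equation \eqref{eq:E2} will produce a bump, \eqref{eq:E3} will force $k$ and $j$ to be integers, and \eqref{eq:E4} will place a singularity at the centre of the bump.

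These are seven real equations, whose left-hand sides are polynomials in $x,\xi,\xi'$ and $1/a$. Multiplying them by $a^d$, for a large enough absolute integer $d$, we obtain a polynomial map
\[
P(x,\xi,\xi')\in\R^7
\]
divisible by $a$. The numbers $M$ and $p$ occur only in its coefficients, so \emph{the degree of $P$ is bounded by an absolute constant}.

The model has state $(x,y^0,\dots,y^n,z,w)$, with $x,z,w\in\R$ and $y^m\in\R^6$, and control $(u_0,u)\in\R\times\R^6$:
\begin{equation}\label{eq:system}
\begin{gathered}
\dot x=u_0,\qquad \dot y^m=u_0\,y^{m+1}\quad(0\le m<n),\qquad \dot y^n=u,\\
\dot z=u_0\,|P(x,y^0,y^1)|^2,\qquad \dot w=u_0\,y^0_1 .
\end{gathered}
\end{equation}
For a trajectory $\gamma$ on $[0,1]$ with integrable control, define its length, its cost and its \emph{backtracking} by
\[
L(\gamma):=\int_0^1\sqrt{u_0^2+|u|^2}\dd t,\qquad
J(\gamma):=L(\gamma)-w(1),\qquad
\delta(\gamma):=\int_0^1\max(-u_0,0)\dd t .
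\]

\begin{definition}
The class $\cC_T$ consists of the trajectories which start at the origin, have length at most $2T$, and satisfy $x(1)=T$, $y^0(1)=\dots=y^n(1)=0$ and $z(1)=0$. The value $w(1)$ is free.
\end{definition}

On $\{P=0\}$ the function $|P|^2$ vanishes together with its differential. Hence every trajectory contained in this set is abnormal, with constant adjoint covector $\mathrm dz$.

\subsection{Elementary abnormal arcs}

Let $\nu=(k,j,\kappa)$ with $k,j\in\Z$, $k\ne0$ and $\kappa=\pm1$. With $s,\Pi,\phi$ given by \eqref{eq:aux}, set
\[
x_\nu:=j/k,\qquad I_\nu:=\{|s|<1\}=\bigl(x_\nu-|k|^{-3},\,x_\nu+|k|^{-3}\bigr).
\]
The \emph{bump} $\Phi_\nu$ is zero outside $I_\nu$, and on $I_\nu$ it is
\begin{equation}\label{eq:bump}
\Phi_\nu:=(1-s^2)^M\Bigl(1,\ k,\ j,\ \kappa\cos\phi,\ \frac{\kappa\sin\phi}{k\,\Pi},\ \frac{|2s|^p-1}{4s^2-1}\Bigr).
\end{equation}
The poles of both quotients are removable. Thus $\Phi_\nu$ is of class $C^{n+1}$ on $\R$ and of class $C^{3n-1}$ away from $x_\nu$.

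\begin{definition}
Let $\cN_T$ be the set of indices $\nu$ with $I_\nu\subset(0,T)$. A \emph{packing} is a subset $\cP\subset\cN_T$ whose intervals are pairwise disjoint.
\end{definition}

If $\nu\in\cN_T$, then $1\le|j|<T|k|$, and in particular $|k|>N$.

\begin{proposition}[Abnormal arcs]\label{prop:classification}
Let $\xi\in C^1([0,T];\R^6)$ satisfy $\xi_1(0)=\xi_1(T)=0$. Then $P(x,\xi,\xi')\equiv0$ if and only if the components of $\{\xi_1\ne0\}$ are the intervals of a packing $\cP$ and, for each $\nu\in\cP$, $\xi=B_\nu\Phi_\nu$ on $I_\nu$ for some constant $B_\nu$.
\end{proposition}

\begin{proof}
Nonzero multiples of $\Phi_\nu$ satisfy \eqref{eq:E} on $I_\nu$, and $P$ vanishes wherever $\xi_1=0$. This proves sufficiency.

Conversely, let \eqref{eq:E} hold on a component $U$ of $\{a\neq0\}$. Then $k$ and $j$ are constant on $U$. If $k=0$, then \eqref{eq:E2} makes $a$ constant, which is impossible since $a$ vanishes at the ends of $U$. The same equation excludes $s^2=1$ in $U$, and gives $a=B|1-s^2|^M$. Since $a$ vanishes at both ends, $U=\{|s|<1\}$.

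By \eqref{eq:E3}, $\zeta=\kappa e^{\mathrm i\phi}$ for a constant $\kappa$ of modulus one. The function $\zeta$ is real where $s=0,\pm\frac12$, so $\kappa=\pm1$ and $j,k\in\Z$. Finally $\rho=1$ where $s=\pm\frac12$, so \eqref{eq:E4} gives $\rho=|2s|^p$. This determines $\chi,\sigma,\tau$ as in \eqref{eq:bump}.
\end{proof}

\begin{lemma}\label{lem:bump}
Let $\nu\in\cN_T$ and $1\le m\le n+1$. On $I_\nu\setminus\{x_\nu\}$,
\begin{equation}\label{eq:upper}
|\Phi_\nu|\le C|k|(1-s^2)^M,\qquad
|\Phi_\nu^{(m)}|\le C|k|^{4m},\qquad
|\Phi_\nu^{(n+1+m)}|\le C|k|^{4(n+1+m)}|s|^{\alpha-m}.
\end{equation}
Moreover
\begin{equation}\label{eq:lower}
\int|\Phi_\nu^{(n+1)}|^2\dd x\ge C^{-1}|k|^{8(n+1)}|I_\nu| ,
\end{equation}
and for $\beta>\alpha$ the function $\Phi_\nu^{(n+1)}$ is not $\beta$-H\"older on any neighbourhood of $x_\nu$.
\end{lemma}

\begin{proof}
We have $\mathrm d/\mathrm dx=k^3\,\mathrm d/\mathrm ds$ and $|j|\le|k|/2$. The $s$-derivatives of order $l$ of $e^{\mathrm i\phi}$ are $O(|k|^l)$. Dividing $\sin\phi$ by $\Pi$ costs one derivative, which the factor $1/k$ compensates. As a function of $s$, the sixth component does not depend on $\nu$. Near $s=0$ it equals $G(s)(1-|2s|^p)$, with $G$ analytic and $G(0)=1$. These facts give \eqref{eq:upper} and the last assertion.

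For $s\in[-\frac12,0]$ we have $|k|\le|\partial_s\phi|\le C|k|$ and
\[
\partial_s^{\,n+1}\bigl((1-s^2)^M\cos\phi\bigr)
=(1-s^2)^M(\partial_s\phi)^{n+1}\cos\bigl(\phi+(n+1)\tfrac\pi2\bigr)+O(|k|^n).
\]
Since $|k|>N$ is large, squaring and integrating over this interval gives \eqref{eq:lower}.
\end{proof}

\section{The singular variational problem}\label{sec:singular}

\subsection{The critical amplitude of a bump}

Inserting the bump $A\Phi_\nu$ into the zero signal changes the cost by
\[
J_\nu(A):=\int_{I_\nu}\Bigl(\sqrt{1+A^2|\Phi_\nu^{(n+1)}|^2}-1\Bigr)\dd x-A\int_{I_\nu}\Phi_{\nu,1}\dd x .
\]

\begin{lemma}\label{lem:amplitude}
For $\nu\in\cN_T$, the function $J_\nu$ has a unique minimum point $A_\nu$. It satisfies $0<A_\nu\le C|k|^{-8(n+1)}$ and $c_\nu:=J_\nu(A_\nu)<0$. Put
\[
V_\nu:=A_\nu\Phi_\nu^{(n+1)},\qquad \theta_\nu:=\frac{V_\nu}{\sqrt{1+|V_\nu|^2}} .
\]
Then $|\theta_\nu|\le|V_\nu|\le\frac12$, and
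\begin{equation}\label{eq:dual}
\int\theta_\nu\cdot\Phi_\nu^{(n+1)}\dd x=\int\Phi_{\nu,1}\dd x,\qquad
c_\nu=\int\Bigl(\sqrt{1-|\theta_\nu|^2}-1\Bigr)\dd x .
\end{equation}
On $I_\nu\setminus\{x_\nu\}$ and for $0\le m\le n+1$,
\begin{equation}\label{eq:theta}
|\theta_\nu^{(m)}|\le C|k|^{4(m-n-1)}|s|^{-m},\qquad
|\theta_\nu-\theta_\nu(x_\nu)|\le C|k|^{-4n-3}|s|^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
The function $J_\nu$ is strictly convex, with $J_\nu(0)=0$ and $J_\nu'(0)<0$. Let $A=C_1|k|^{-8(n+1)}$. For fixed $C_1$ and large $N$, \eqref{eq:upper} gives $A|\Phi_\nu^{(n+1)}|\le\frac12$. Then \eqref{eq:lower} gives
\[
J_\nu'(A)\ge\frac A2\int|\Phi_\nu^{(n+1)}|^2\dd x-|I_\nu|\ge\Bigl(\frac{C_1}{2C}-1\Bigr)|I_\nu| ,
\]
which is positive for a suitable $C_1$. So the minimum point lies in $(0,A)$.

The first identity in \eqref{eq:dual} is $J_\nu'(A_\nu)=0$. The second follows from the first and from $\sqrt{1+|V_\nu|^2}-\theta_\nu\cdot V_\nu=\sqrt{1-|\theta_\nu|^2}$.

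By \eqref{eq:upper}, the first estimate in \eqref{eq:theta} holds with $V_\nu$ in place of $\theta_\nu$. So does the second, by integrating $|V_\nu'|\le C|k|^{-4n}|s|^{\alpha-1}$. Both pass to $\theta_\nu$ by the chain rule.
\end{proof}

\subsection{Selection}

For each $q>N$ there are at most $Tq$ distinct intervals $I_\nu\subset(0,T)$ with $|k|=q$, and each of them corresponds to four indices. Therefore $\sum_{\cN_T}|I_\nu|<\infty$ and
\begin{equation}\label{eq:sparse}
\Bigl|\bigcup_{\nu\in\cN_T}I_\nu\Bigr|\le\sum_{q>N}2Tq^{-2}\le2T^2 .
\end{equation}

For a packing $\cP$, the series $\xi_\cP:=\sum_{\nu\in\cP}A_\nu\Phi_\nu$ converges in $C^{n+1}(\R)$, because its terms have norm $O(|k|^{-4(n+1)})$. Let $\gamma_\cP$ be the trajectory of \eqref{eq:system} issued from the origin with $x=Tt$ and $y^m=\xi_\cP^{(m)}(x)$. By Proposition~\ref{prop:classification}, $z$ vanishes along it. Hence
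\[
\gamma_\cP\in\cC_T,\qquad J(\gamma_\cP)=T+\sum_{\nu\in\cP}c_\nu .
\]

\begin{definition}
The \emph{singular critical value} is $c_T:=\inf_\cP\sum_{\nu\in\cP}c_\nu<0$. A packing which attains it is called \emph{optimal}.
\end{definition}

\begin{theorem}[Selection]\label{thm:selection}
Optimal packings exist. If $\cP$ is optimal, then
\[
K_\cP:=[0,T]\setminus\bigcup_{\nu\in\cP}I_\nu
\]
is a Cantor set of measure at least $T-2T^2$. Each of its points is a limit of centres $x_\nu$ with $\nu\in\cP$.
\end{theorem}

\begin{proof}
Packings form a closed subset of the compact space $\{0,1\}^{\cN_T}$. The sum $\sum_\cP c_\nu$ is continuous on it, since $|c_\nu|\le|I_\nu|$. So the infimum is attained. The measure bound is \eqref{eq:sparse}.

Every open subinterval of $(0,T)$ contains some $I_\nu$. If $K_\cP$ had an interior point, we could add an index to $\cP$ and lower the sum, because $c_\nu<0$. Thus $K_\cP$ is nowhere dense.

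The endpoints of $I_\nu$ are the fractions $(jk^2\pm1)/k^3$. They are in lowest terms and $|k|^3>N$, so they differ from $0$ and $T$. Two disjoint intervals with a common endpoint would have the same $|k|$, and centres at distance $2|k|^{-3}<|k|^{-1}$, which is impossible. Since the intervals of $\cP$ have dense union, every neighbourhood of a point of $K_\cP$ therefore meets infinitely many of them. Their lengths tend to zero. So this point is a limit of centres and is not isolated in $K_\cP$.
\end{proof}

\section{Comparison with the full control problem}\label{sec:full}

A curve of $\cC_T$ can violate $P=0$ only by backtracking, and backtracking by $\delta$ costs a length of order $\delta$. We show that the violation it allows is only $O(\delta^{n-2})$, and that such a violation improves the cost by $o(\delta)$. The following elementary fact is used three times.

\begin{lemma}\label{lem:interp}
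Let $E'\subset E$ be bounded intervals with $|E'|\ge|E|/4>0$, and let $f\in W^{m,\infty}(E)$, $m\ge1$. Then
\[
\sup_E|f|\le C_m\Bigl(\frac1{|E'|}\int_{E'}|f|+|E|^m\,\|f^{(m)}\|_\infty\Bigr).
\]
\end{lemma}

\begin{proof}
By Taylor's formula, $f$ is within $|E|^m\|f^{(m)}\|_\infty$ of a polynomial of degree less than $m$. For such polynomials the estimate follows from scaling and the equivalence of norms.
\end{proof}

\subsection{Stability of the abnormal arcs}

\begin{proposition}[Shadowing]\label{prop:shadow}
There is an absolute constant $b$ such that the following holds if $n\ge b+30$ and $N$ is large. Let $0<\delta\le T^n$, and let $\xi\in W^{n,\infty}(0,T;\R^6)$ satisfy
\[
|\xi^{(m)}|\le1\quad(0\le m\le n),\qquad |\xi_1(0)|,\,|\xi_1(T)|\le\delta^{20},\qquad |P(x,\xi,\xi')|\le\delta^{n-3}.
\]
Then there are a finite packing $\cP$ and numbers $B_\nu$, $\nu\in\cP$, such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
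\item $|B_\nu|\le C|k|^{-3n}$;
\item $|\xi-B_\nu\Phi_\nu|\le\delta^2$ on $I_\nu$, and $|\xi-B_\nu\Phi_\nu|\le\delta^{n-b}$ on the part of $I_\nu$ where $|s|\le\frac12$;
\item $|\xi_1|\le\delta^2$ on $[0,T]\setminus\bigcup_{\nu\in\cP}I_\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a quantity \emph{moderate} if its modulus is at most $\delta^{-b'}$, and \emph{negligible} if its modulus is at most $\delta^{n-b'}$, for some absolute $b'$. Write $f\approx g$ if $f-g$ is negligible. Since $N$ is large, constants depending on $n$ and $\alpha$ are moderate. A negligible quantity times a moderate one is negligible. Only finitely many exponents $b'$ occur below, and we let $b$ be the largest. As $n\ge b+30$, negligible quantities are at most $\delta^{30}$.

Consider the components $U$ of $\{|a|>\delta^{20}\}$ on which $\max|a|>\delta^2$. They are open intervals, and there are finitely many because $|a'|\le1$. We attach an index $\nu$ with $U\subset I_\nu$ to each of them. This will give (iii).

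Fix such a $U$. On $\overline U$ the functions $k,j,\chi,\sigma,\tau$ and their first derivatives are moderate, and the left-hand sides of \eqref{eq:E} are negligible.

\emph{Step 1: the amplitude.} Let $x_0\in U$ maximize $|a|$, and put $k_0:=k(x_0)$, $j_0:=j(x_0)$. Then $|k_0|,|j_0|\le\delta^{-2}$. By \eqref{eq:E1}, $k\approx k_0$ and $j\approx j_0$ on $\overline U$. Define $s_0(x)$ and $\phi_0(x)$ by \eqref{eq:aux} with the constants $k_0,j_0$. Then
\begin{equation}\label{eq:frozen}
(1-s_0^2)\,a'+2Mk_0^3s_0\,a\approx0\qquad\text{on }\overline U .
\end{equation}
Suppose $|s_0(x)|\ge\frac12$ at some $x\in\overline U$. Then $2\delta^{-2}k_0^2\ge\frac12$, so $|k_0|\ge\delta/2$, and \eqref{eq:frozen} gives $|(1-s_0^2)a'|\ge\delta^{24}$ at $x$. Since $a'(x_0)=0$, we conclude that $|s_0(x_0)|<\frac12$. Since $|a'|\le1$ and $\overline U$ is connected, we also conclude that $1-s_0^2\ge\delta^{24}$ on $\overline U$.

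We may therefore divide \eqref{eq:frozen} by $(1-s_0^2)a$ and integrate from $x_0$. This yields a constant $B$ with
\begin{equation}\label{eq:amp}
\frac{a}{B(1-s_0^2)^M}\approx1\quad\text{on }\overline U,\qquad \delta^2\le|B|\le C .
\end{equation}
At the ends of $U$ we have $|a|=\delta^{20}$, hence $(1-s_0^2)^M\le2\delta^{18}$ and
\[
1-|s_0|\le r:=2\delta^{6/n} .
\]
Note that $r\le2T^6$. The function $s_0$ is affine and $|s_0(x_0)|<\frac12$, so $s_0(\overline U)\supset[-1+r,1-r]$. In particular $|k_0|\ge1$.

\emph{Step 2: the parameters are almost integers.} By \eqref{eq:E3}, the derivative of $\zeta e^{-\mathrm i\phi_0}$ is negligible and $|\zeta|\approx1$. At the three points of $U$ where $s_0=0,\pm\frac12$, the imaginary part $k\Pi\sigma$ of $\zeta$ is negligible. The first point gives $\zeta\approx\kappa e^{\mathrm i\phi_0}$ with $\kappa=\pm1$. The other two give $\sin\pi j_0\approx0$ and $\sin\pi k_0\approx0$. So $k_0$ and $j_0$ are negligibly close to integers, the first of which is nonzero. These integers and $\kappa$ define $\nu$.

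From now on $k,j,s,\Pi,\phi$ refer to $\nu$. We have $s\approx s_0$ and $(1-s^2)/(1-s_0^2)\approx1$ on $\overline U$. Hence \eqref{eq:amp} holds with $s$ in place of $s_0$, and as in Step~1,
\begin{equation}\label{eq:core}
\{|s|\le1-r\}\subset\overline U\subset I_\nu .
\end{equation}

On $\{|s|\le\frac12\}$, the function $a$ is within $|k|^{-3n}$ of a polynomial in $s$ of degree less than $n$, by Taylor's formula. The function $(1-s^2)^M$ is at distance at least $C^{-1}$ from these polynomials. With \eqref{eq:amp} this gives $|B|\le C|k|^{-3n}$, which is (i) for $B_\nu:=B$. Since $|B|\ge\delta^2$, it also gives
\begin{equation}\label{eq:height}
|k|^3\le C\delta^{-2/n}.
\end{equation}

\emph{Step 3: the intervals form a packing.} By \eqref{eq:core}, $I_\nu\setminus U$ consists of two intervals of length at most $r|k|^{-3}$. The endpoints of $I_\nu$ are fractions with denominator $|k|^3$. If one of them lay outside $[0,T]$, its distance from $[0,T]$ would be at least $T|k|^{-3}$. This is impossible, because $U\subset(0,T)$ and $r<T$. So $\nu\in\cN_T$.

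Let $\nu'$ be attached to another component $U'$. Since $U\cap U'=\emptyset$, we have $|I_\nu\cap I_{\nu'}|\le4r=8\delta^{6/n}$. If this intersection were nonempty, its length would be at least $|kk'|^{-3}\ge C^{-1}\delta^{4/n}$, by \eqref{eq:height}. For large $N$ the two bounds are incompatible. So the intervals are disjoint.

\emph{Step 4: the error on $U$.} Let $f:=\xi-B\Phi_\nu$. By Steps 1 and 2, the functions $f_1,\dots,f_4$ and $\Pi f_5$ are negligible on $\overline U$.

In the variable $s$, equation \eqref{eq:E4} reads $s\,\partial_s\rho-p\rho\approx0$, and $\rho\approx1$ at $s=\pm\frac12$. We integrate the derivative of $|s|^{-p}\rho$ from $\pm\frac12$ and use
\[
|s|^p\,\Bigl|\int_{1/2}^{|s|}t^{-p-1}\dd t\Bigr|\le C\qquad(0<|s|\le1).
\]
This gives $\rho\approx|2s|^p$, so $\Pi f_6$ is negligible too.

By (i) and \eqref{eq:upper}, $|\partial_s^nf|\le C$. Every $s$-interval of length $\delta$ has a subinterval of length $\delta/4$ on which $|\Pi|\ge\delta/C$. Lemma~\ref{lem:interp} with $m=n$ now shows that $f$ is negligible on $\overline U$. This proves the second bound in (ii), and the first one on $\overline U$.

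\emph{Step 5: the error near the ends.} On $\{0\le1-|s|\le2r\}$, (i) and \eqref{eq:upper} give $|B\Phi_\nu|\le Cr^M\le C\delta^{18}$. By Step~4 and \eqref{eq:core}, we then have $|\xi|\le C\delta^{18}$ on $\{r\le1-|s|\le2r\}$. Lemma~\ref{lem:interp}, applied at each end of $I_\nu$, gives $|\xi|\le C(\delta^{18}+r^n)\le C\delta^6$ on $\{0\le1-|s|\le r\}$. Hence $|f|\le C\delta^6\le\delta^2$ there, and (ii) is proved.
\end{proof}

\subsection{Backtracking curves are almost graphs}

Let $\gamma\in\cC_T$, with control $(u_0,u)$ and backtracking $\delta=\delta(\gamma)$. Define
\begin{equation}\label{eq:signal}
\xi(x):=\frac1{n!}\int_0^1\bigl(x-x(t)\bigr)_+^n\,u(t)\dd t .
\end{equation}
The distribution $\xi^{(n+1)}$ is the image of the measure $u\dd t$ under the map $t\mapsto x(t)$. Since $|x(t)|\le2T$ and $\int|u|\le2T$, we have $|\xi^{(m)}|\le1$ on $[-\frac12,\frac12]$ for $0\le m\le n$.

\begin{lemma}\label{lem:graph}
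Assume $J(\gamma)\le T$. Then $\delta\le T^n$, and
\[
|\xi(0)|,\,|\xi(T)|\le\delta^n,\qquad
\Bigl|w(1)-\int_0^T\xi_1\dd x\Bigr|\le\delta^n,\qquad
\max_{[0,T]}|P(x,\xi,\xi')|\le C\delta^{n-2}.
\]
\end{lemma}

\begin{proof}
From \eqref{eq:system}, $|y^m|\le(2T)^{n+1-m}$ and $|w(1)|\le(2T)^{n+2}$. Also $L(\gamma)\ge\int|u_0|=T+2\delta$. So $J(\gamma)\le T$ gives $2\delta\le(2T)^{n+2}$, and $\delta\le T^n$ for large $N$.

Differentiation shows that
\[
y^m(t)=\frac1{(n-m)!}\int_0^t\bigl(x(t)-x(t')\bigr)^{n-m}u(t')\dd t' .
\]
For $m<n$, compare this with the expression of $\xi^{(m)}(x(t))$ given by \eqref{eq:signal}. The two kernels differ only when $t'<t$ and $x(t')>x(t)$, or when $t'>t$ and $x(t')<x(t)$. In both cases $|x(t)-x(t')|\le\delta$. Therefore
\begin{equation}\label{eq:graph}
\bigl|y^m(t)-\xi^{(m)}(x(t))\bigr|\le\delta^{n-m}\qquad(0\le m<n).
\end{equation}
Moreover, for every continuous function $F$,
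\begin{equation}\label{eq:change}
\int_0^1F(x(t))\,u_0(t)\dd t=\int_0^TF\dd x .
\end{equation}
These two facts give the bounds on $\xi(0)$, $\xi(T)$ and $w(1)$.

Let $\bar P(x):=P(x,\xi(x),\xi'(x))$. Let $S$ be the maximum of $|\bar P|$ on $[-\delta,T+\delta]$, an interval which contains every $x(t)$. By \eqref{eq:graph}, $P(x,y^0,y^1)=\bar P(x)+O(\delta^{n-1})$ along $\gamma$. So $z(1)=0$ and \eqref{eq:change} give
\[
\int_0^T|\bar P|^2\dd x\le C\bigl(S\delta^{n-1}+\delta^{2n-2}\bigr).
\]
If $\delta=0$ this ends the proof. Otherwise apply Lemma~\ref{lem:interp} to $\bar P$, whose derivative of order $n-1$ is bounded by $C$. Use intervals $E\subset[-\delta,T+\delta]$ of length $2\delta$ and $E'=E\cap[0,T]$. We obtain
\[
S^2\le C\Bigl(\delta^{-1}\int_0^T|\bar P|^2\dd x+\delta^{2n-2}\Bigr)\le C\bigl(S\delta^{n-2}+\delta^{2n-3}\bigr),
\]
hence $S\le C\delta^{n-2}$.
\end{proof}

\subsection{Exactness of the singular problem}

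We now fix the length of the chain of integrators:
\begin{equation}\label{eq:n}
n:=\lceil4(b+30)/\alpha\rceil ,
\end{equation}
where $b$ is the absolute constant of Proposition~\ref{prop:shadow}.

\begin{theorem}[Exactness]\label{thm:exact}
Let $n$ be given by \eqref{eq:n} and let $N$ be large. Every $\gamma\in\cC_T$ with $J(\gamma)\le T$ satisfies
\[
J(\gamma)\ge T+c_T+\delta(\gamma).
\]
The minimum of $J$ on $\cC_T$ is $T+c_T$. Up to nondecreasing reparametrization, the minimizers are exactly the curves $\gamma_\cP$ with $\cP$ optimal.
\end{theorem}

\begin{proof}
Let $\gamma\in\cC_T$ satisfy $J(\gamma)\le T$, and let $\xi$ and $\delta$ be as in Lemma~\ref{lem:graph}. For every continuous $\theta:\R\to\R^6$ with $|\theta|\le\frac12$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sqrt{u_0^2+|u|^2}\ge\sqrt{1-|\theta(x)|^2}\,|u_0|+\theta(x)\cdot u .
\end{equation}
Write $|u_0|=u_0+2\max(-u_0,0)$, integrate, and use \eqref{eq:change}. This gives
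\begin{equation}\label{eq:calibration}
L(\gamma)\ge\int_0^T\sqrt{1-|\theta|^2}\dd x+\sqrt3\,\delta+\int_0^1\theta(x(t))\cdot u(t)\dd t .
\end{equation}

\emph{Case $\delta>0$.} By Lemma~\ref{lem:graph}, Proposition~\ref{prop:shadow} applies to $\xi$. Let $\cP$ and $B_\nu$ be the packing and the numbers it provides. We first smooth each $\theta_\nu$ at its centre. Take a smooth function $\psi:\R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$, and put
\[
h:=\delta^{1-\alpha/4},\qquad
\tilde\theta_\nu:=\theta_\nu+\psi(s/h)\bigl(\theta_\nu(x_\nu)-\theta_\nu\bigr).
\]
Then $\tilde\theta_\nu\in C^{n+1}(\R)$ vanishes outside $I_\nu$, and $|\tilde\theta_\nu|\le\frac12$. By \eqref{eq:theta},
\begin{equation}\label{eq:smooth}
|\tilde\theta_\nu^{(n+1)}|\le Ch^{-n-1}\ \text{ on }I_\nu,\qquad
|\tilde\theta_\nu^{(n+1)}|\le C\ \text{ where }|s|\ge\tfrac12 .
\end{equation}
Since $h^{1+\alpha}\le\delta^{1+\alpha/2}$, the second estimate in \eqref{eq:theta} gives
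\begin{equation}\label{eq:L1}
\int|\tilde\theta_\nu-\theta_\nu|\dd x\le C|k|^{-4n-3}\,\delta^{1+\alpha/2}\,|I_\nu| .
\end{equation}
We use \eqref{eq:calibration} with $\theta=\sum_{\nu\in\cP}\tilde\theta_\nu$. By \eqref{eq:dual} and \eqref{eq:L1}, its first term is
\begin{equation}\label{eq:first}
\int_0^T\sqrt{1-|\theta|^2}\dd x=T+\sum_{\nu\in\cP}c_\nu+O(\delta^{1+\alpha/2}).
\end{equation}

For the last term, note that $h^{-n-1}\delta^{n-b}=\delta^{(n+1)\alpha/4-b-1}\le\delta^2$ by \eqref{eq:n}. So \eqref{eq:smooth} and Proposition~\ref{prop:shadow}(ii) allow us to replace $\xi$ by $B_\nu\Phi_\nu$ and integrate by parts:
\begin{align*}
\int_0^1\tilde\theta_\nu(x(t))\cdot u\dd t
&=(-1)^{n+1}\int\tilde\theta_\nu^{(n+1)}\cdot\xi\dd x\\
&=B_\nu\int\tilde\theta_\nu\cdot\Phi_\nu^{(n+1)}\dd x+O(\delta^2|I_\nu|).
\end{align*}
By Proposition~\ref{prop:shadow}(i) and \eqref{eq:upper}, $|B_\nu\Phi_\nu^{(n+1)}|\le C|k|^{n+4}\le C|k|^{4n+3}$. Hence, by \eqref{eq:L1} and \eqref{eq:dual}, the last expression equals
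\[
B_\nu\int\Phi_{\nu,1}\dd x+O(\delta^{1+\alpha/2}|I_\nu|).
\]
Sum over $\nu$, and use Proposition~\ref{prop:shadow}(ii), (iii) and Lemma~\ref{lem:graph}. We get
\begin{equation}\label{eq:last}
\int_0^1\theta(x(t))\cdot u\dd t=\int_0^T\xi_1\dd x+O(\delta^{1+\alpha/2})=w(1)+O(\delta^{1+\alpha/2}).
\end{equation}
Inserting \eqref{eq:first} and \eqref{eq:last} into \eqref{eq:calibration} gives
\[
J(\gamma)\ge T+c_T+\sqrt3\,\delta-C\delta^{1+\alpha/2}\ge T+c_T+\delta ,
\]
because $\delta\le T^n$ and $N$ is large.

\emph{Case $\delta=0$.} By Lemma~\ref{lem:graph} and Proposition~\ref{prop:classification}, there is a packing $\cP$ such that $\xi=B_\nu\Phi_\nu$ on each of its intervals and $\xi_1=0$ on the rest of $[0,T]$. The function $\theta:=\sum_{\nu\in\cP}\theta_\nu$ is continuous and vanishes off these intervals. Integrating it against the finite measure $\xi^{(n+1)}$ and using \eqref{eq:dual}, we find
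\[
\int_0^1\theta(x(t))\cdot u\dd t
=\sum_{\nu\in\cP}B_\nu\int\theta_\nu\cdot\Phi_\nu^{(n+1)}\dd x
=\int_0^T\xi_1\dd x=w(1).
\]
So \eqref{eq:calibration} and \eqref{eq:dual} give $J(\gamma)\ge T+\sum_{\cP}c_\nu\ge T+c_T$.

The inequality of the theorem is now proved in both cases. The curves $\gamma_\cP$ with $\cP$ optimal have cost $T+c_T<T$, so this is the minimum of $J$ on $\cC_T$. If $\gamma$ attains it, then $\delta=0$, the packing above is optimal, and \eqref{eq:CS} is an equality almost everywhere. This means that $u_0\ge0$ and
\[
u=u_0\,\frac{\theta(x)}{\sqrt{1-|\theta(x)|^2}}=u_0\,\xi_\cP^{(n+1)}(x).
\]
Thus $\gamma$ is a reparametrization of $\gamma_\cP$.
\end{proof}

\begin{remark}
The choice \eqref{eq:n} is possible because $b$ does not depend on $n$. This is where the absolute bound on the degree of $P$ is needed. The argument requires $\alpha>0$, in agreement with the absence of corners \cite{HL16}.
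\end{remark}

\section{Minimizers in free Carnot groups}\label{sec:carnot}

We use the standard realization of the free Carnot group of rank $\mathsf r$ and step $\mathsf s$ in the truncated tensor algebra of $\R^{\mathsf r}$ \cite[Chapter 7]{FV10}. In it, the endpoint of a horizontal curve issued from the identity is the list of the iterated integrals of its control of order at most $\mathsf s$.

\begin{proof}[Proof of Theorem A]
Let $\alpha:=\beta/2$, let $n$ be given by \eqref{eq:n}, and let $X_0,\dots,X_6$ be the vector fields of \eqref{eq:system}. Give $x$ the weight $1$, $y^m$ the weight $n+1-m$, and $w$ the weight $n+2$. Give $z$ the smallest weight $\mathsf s_0\ge n+2$ which exceeds the weighted degree of $|P|^2$. The degree of $P$ has an absolute bound, so $\mathsf s_0\le C_0/\beta$ with $C_0$ absolute.

Each $X_i$ lowers the weighted degree of a polynomial by at least one. So any product of more than $\mathsf s_0$ of these fields annihilates all the coordinate functions. Iterate the formula
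\[
F(\gamma(t))=F(0)+\sum_i\int_0^t(X_iF)(\gamma)\,u_i\dd t' .
\]
It follows that the endpoint of a trajectory of \eqref{eq:system} issued from the origin depends only on the iterated integrals of its control of order at most $\mathsf s_0$.

Let $\mathbb G$ have rank at least $7$ and step at least $\mathsf s_0$. Take $N$ so large that Theorem~\ref{thm:exact} holds and $4T\le\varepsilon$, and choose an optimal packing $\cP_0$. Extend the control of $\gamma_{\cP_0}$ by zero components, and let $g$ be the endpoint of the corresponding curve in $\mathbb G$.

Let $\gamma$ be any minimizer from the identity to $g$, of length $L$. Then $L\le L(\gamma_{\cP_0})\le2T$. The first seven components of its control define, after rescaling time, a trajectory $\hat\gamma$ of \eqref{eq:system} with the same endpoint as $\gamma_{\cP_0}$. Hence $\hat\gamma\in\cC_T$ and $J(\hat\gamma)\le J(\gamma_{\cP_0})=T+c_T$. By Theorem~\ref{thm:exact}, equality holds. So the other components of the control vanish, and $\hat\gamma$ is a reparametrization of $\gamma_\cP$ for some optimal packing $\cP$.

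Put $V:=\xi_\cP^{(n+1)}$. The arc length $t(x)=\int_0^x\sqrt{1+|V|^2}$ is a $C^1$ diffeomorphism from $[0,T]$ onto $[0,L]$, with $1\le t'\le2$. The control of $\gamma$ satisfies $u/u_0=V(x)$ at time $t(x)$, and $u_0\ge\frac12$.

If $\gamma$ were $C^{1,\beta}$ near $t(x_\nu)$ for some $\nu\in\cP$, its control would be $\beta$-H\"older there. Then $V$ would be $\beta$-H\"older near $x_\nu$, which contradicts Lemma~\ref{lem:bump} because $A_\nu\ne0$. So the closed set $\Sing_\beta(\gamma)$ contains all the times $t(x_\nu)$. By Theorem~\ref{thm:selection} it contains the Cantor set $t(K_\cP)$. The complement of this Cantor set in $[0,L]$ has measure at most $4T^2\le4TL\le\varepsilon L$.
\end{proof}

\begin{remark}
The proof describes these minimizers completely. They are $C^1$, and they are analytic outside $t(K_\cP)$ and the times $t(x_\nu)$. At the times of $t(K_\cP)$ the velocity is the first generator. The curve is singular there because the centres of the bumps accumulate. By translations and dilations, the two points of Theorem~A can be placed at any prescribed positive distance.
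\end{remark}

\section{Perspectives}\label{sec:perspectives}

Three questions are left open by this construction. The first is the rank. We have not tried to minimize it, and we do not know whether Theorem~A holds in rank two. With the present method one would have to encode the six signals in a single one, while keeping the exponent $b$ small compared with $n$. The same encoding would bear on the single-input problem of \cite{Agr14}, which is not settled here.

The second is the strength of the singularities. Our minimizers have continuous velocity, and the step grows like $1/\beta$. The method does not decide whether the velocity of a minimizer can be discontinuous on a set of positive measure.

The third is the infinite-horizon problem of \cite{BM26}. Theorem~\ref{thm:exact} identifies a singular problem with the full one over a short horizon and in high dimension. It says nothing about the three-dimensional cubic model of that paper. For the nonholonomic Aubry--Mather theory of \cite{CM25} there is a further difficulty, because one backtracking can repair errors accumulated over a very long time. It would be interesting to know whether, on a compact analytic manifold, a Mather set can consist entirely of curves with singular sets of positive measure.

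\end{document}
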